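\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\vocab}{\mathcal{X}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}

\title{Convergence of the Glauber Generative Model:\\ A Short Proof via Pointwise Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for the Glauber Generative Model (GGM) of Varma, Nagaraj and Shanmugam. For sequences of length $L$, noise rate $p$ and a perfect classifier, the theorem says that $T\ge L\log(L/\delta)/\log(1/(1-p))$ denoising steps, taken in full sweeps, bring the output within total variation distance $\delta$ of the target. Our proof is a single backward induction: at every time, the law of the forward process dominates a fixed multiple of the law of the sampler. It needs no coupling, no exact-reversal lemma and no data processing inequality, and its conclusion is stronger, since it bounds the probability of each individual output. Separately, we show that if the last sweep may be incomplete, the same threshold on $T$ fails in general but remains valid for $p\le 1/2$.
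\end{abstract}

\section{Introduction}

A discrete diffusion model corrupts a sequence of tokens with a Markov chain, and generates new sequences by learning to undo the corruption \citep{sohl,austin}. In the Glauber Generative Model of \citet{ggm}, each step touches one position, and the sampler is computed from a binary classifier that tells signal from noise. Their main theorem \citep[Theorem~1]{ggm} bounds the number of steps that this sampler needs when the classifier is perfect. It makes no assumption on the target distribution.

The original proof has four parts. A coupling shows that the forward process ends close to pure noise (their Lemma~1). An induction shows that an ideal reverse chain, started from the true terminal law, recovers the target (Lemma~2). A Bayes computation identifies the transitions of that chain with those of the sampler (Lemma~3). Finally, the data processing inequality compares the two reverse chains.

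We compare the sampler with the forward process directly, one sequence at a time. Their laws obey the same backward linear recursion, whose coefficients are nonnegative. So a pointwise inequality between them at time $T$ persists down to time $0$, and total variation is needed only in the last line.

\subsection{Related Work}

\textbf{Convergence via Exact Reversal:}
The closest work is \citet{ggm}, whose proof is the simplest earlier one that we know. We take two ingredients from it: the event that every position gets overwritten, and the identity in their Lemma~3. We rederive the latter by reading the odds of a classifier as a ratio of probabilities, a device familiar from noise-contrastive estimation \citep{nce}. \citet{igd} extend GGM to mixed discrete and continuous data, again with separate lemmas for forward convergence and exact reversal. \citet{ejl} combine the same noising scheme with the Bayes reverse kernel and a different estimator of the conditionals.

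\textbf{Initialization Error in Discrete Diffusion:}
For continuous-time models with uniform noise, \citet{kan} and \citet{yoon} bound the total variation cost of starting from pure noise by coupling. \citet{kumar} bound it in Kullback--Leibler divergence, by conditioning on the set of surviving coordinates and using convexity. These works also treat estimation error, which we do not.

\textbf{Separation Distance:}
Bounding a law from below by a multiple of another goes back to Doeblin, and underlies the separation distance and strong stationary times of \citet{ad}. Our base case is the classical bound given by the time at which all coordinates have been refreshed. It is also classical that such bounds survive a Markov step and control total variation; see \citet[Chapter~6]{lp} for background. We claim none of these ideas, only their use to replace the argument above.

\subsection{Our Contributions}

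Theorem~\ref{thm:main} contains the theorem of \citet{ggm} with the same constants. Its proof, given in full in Section~\ref{sec:conv}, uses no lemma and no outside result. It covers every schedule of positions, and it bounds the likelihood ratio of the output to the target as well as their total variation distance. Proposition~\ref{prop:partial} is a supplement about incomplete sweeps. The appendices prove that supplement and play no part in the proof of the theorem.

\section{Problem Setup}

We recall the model of \citet{ggm}, under the hypotheses of their theorem.

\subsection{Notation}

Let $\vocab$ be a finite set of tokens and let $P^*$ be any distribution on $\vocab^L$, with positions numbered $0,\dots,L-1$. Deleting position $i$ from a sequence $x$ leaves the \emph{context} $x_{-i}$. For a distribution $Q$ on $\vocab^L$, we write $Q(x_{-i})$ for the marginal probability of this context, that is, the sum of $Q(x)$ over the token $x_i$. Total variation distance is $\TV(Q,Q')=\max_A\,(Q(A)-Q'(A))$.

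\subsection{Forward Process}

Let $\Pi$ be a distribution on $\vocab\cup\{\phi\}$, where the extra symbol $\phi$ means ``no change''. Write
\[
\Pi(\phi)=q=1-p\in(0,1),\qquad \nu=\Pi(\cdot\mid\vocab).
\]
Fix a schedule of positions $i_0,\dots,i_{T-1}$. Draw $X_0\sim P^*$ and $Z_0,\dots,Z_{T-1}\sim\Pi$, all independent. If $Z_t=\phi$, then $X_{t+1}=X_t$. Otherwise $X_{t+1}$ is $X_t$ with position $i_t$ overwritten by $Z_t$. Let $P_t$ be the law of $X_t$.

Let $m_j$ be the number of times that position $j$ occurs in the schedule. \citet[Section~3.1]{ggm} use a round-robin schedule and stipulate that
\begin{equation}\label{eq:sweeps}
m_j\ge T/L\quad\text{for every } j,
\end{equation}
which says that the schedule consists of full sweeps.

\subsection{Reverse Process}

The sampler \citep[Algorithm~2]{ggm} starts from $\hat X_T\sim\nu^{\otimes L}$ and runs through $t=T-1,\dots,0$. To get $\hat X_t$ from $\hat X_{t+1}$, it redraws position $i=i_t$. In context $x_{-i}$ it chooses the token $x_i$ with probability
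\begin{equation}\label{eq:weights}
w_t(x)=\frac{\Pi(x_i)}{\Pi(\phi)}\left(\frac1{\hat y_t(x)}-1\right),
\end{equation}
where $\hat y_t(x)$ is the output of the classifier for this context and token. The classifier is \emph{perfect} if
\[
\hat y_t(x)=\bP(Z_t=x_i\mid X_{t+1}=x)\qquad\text{whenever }P_{t+1}(x)>0 .
\]
Formula \eqref{eq:weights} then presupposes $\Pi(a)>0$ for every token $a$, as we do throughout. Perfection says nothing about contexts with $P_{t+1}(x_{-i})=0$, so there we let $w_t$ be an arbitrary distribution over the token $x_i$. By construction, the law $\hat P_t$ of $\hat X_t$ satisfies
\begin{equation}\label{eq:rec}
\hat P_T(x)=\prod_j\nu(x_j),\qquad \hat P_t(x)=w_t(x)\,\hat P_{t+1}(x_{-i_t}).
\end{equation}

\section{Convergence of GGM}\label{sec:conv}

\subsection{Convergence via Pointwise Domination}

\begin{theorem}\label{thm:main}
Suppose that the classifier is perfect, and let $c=\prod_{j}(1-q^{m_j})$. For every schedule,
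\[
P^*(x)\ge c\,\hat P_0(x)\ \text{ for all }x,\qquad\text{and}\qquad \TV(\hat P_0,P^*)\le 1-c\le\sum_j q^{m_j}.
\]
In particular, under \eqref{eq:sweeps} we have $\TV(\hat P_0,P^*)\le\delta$ whenever
\begin{equation}\label{eq:T}
T\ge L\,\frac{\log(L/\delta)}{\log(1/(1-p))}.
\end{equation}
\end{theorem}

\begin{proof}
We show that $P_t\ge c\,\hat P_t$ pointwise, for $t=T,\dots,0$.

\emph{Time $T$.} With probability $(1-q^{m_j})\,\nu(x_j)$, position $j$ is overwritten at least once and the last token written there is $x_j$. These $L$ events depend on disjoint sets of the $Z_t$, so they are independent, and together they force $X_T=x$. Hence $P_T(x)\ge c\,\hat P_T(x)$.

\emph{From $t+1$ to $t$.} Step $t$ changes only position $i=i_t$, so $P_t(x_{-i})=P_{t+1}(x_{-i})$. Suppose that this number is positive. The event $X_{t+1}=x$ occurs either as signal ($Z_t=\phi$ and $X_t=x$) or as noise ($Z_t=x_i$ and $X_{t,-i}=x_{-i}$). The odds of signal against noise are therefore
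\begin{equation}\label{eq:odds}
\frac1{\hat y_t(x)}-1=\frac{\Pi(\phi)\,P_t(x)}{\Pi(x_i)\,P_t(x_{-i})},
\qquad\text{that is,}\qquad
w_t(x)=\frac{P_t(x)}{P_t(x_{-i})}.
\end{equation}
This gives the first equality below, which reads $0=0$ if $P_t(x_{-i})=0$. By the induction hypothesis summed over $x_i$, and then by \eqref{eq:rec},
\[
P_t(x)=w_t(x)\,P_{t+1}(x_{-i})\ \ge\ c\,w_t(x)\,\hat P_{t+1}(x_{-i})=c\,\hat P_t(x).
\]

\emph{Time $0$.} Since $P_0=P^*$, every set $A$ satisfies $\hat P_0(A)-P^*(A)\le(1-c)\hat P_0(A)\le 1-c$, and $1-c\le\sum_jq^{m_j}$ by the union bound. Under \eqref{eq:sweeps} and \eqref{eq:T}, each $q^{m_j}$ is at most $\delta/L$.
\end{proof}

\begin{remark}
Once every position has been visited, $c>0$. The pointwise bound then gives $\mathsf{KL}(\hat P_0\,\|\,P^*)\le\log(1/c)$, and shows that the sampler never outputs a sequence outside the support of $P^*$, even after a single sweep. A total variation bound implies neither fact.
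\end{remark}

\subsection{Incomplete Sweeps}

If a round-robin schedule stops in mid-sweep, then \eqref{eq:sweeps} fails, but $m_j\ge\lfloor T/L\rfloor$. Theorem~\ref{thm:main} thus gives, for every $T$,
\[
\TV(\hat P_0,P^*)\le L\,q^{\lfloor T/L\rfloor},
\]
which is also the bound that the original argument yields. The statement in \citet{ggm} does not repeat the standing assumption \eqref{eq:sweeps}, so one may ask whether \eqref{eq:T} suffices without it. In general it does not. It does suffice for $p\le1/2$, which includes the value $p=1/2$ used in their experiments.

\begin{proposition}\label{prop:partial}
Suppose that the classifier is perfect and the schedule is round robin, and that $T$ satisfies \eqref{eq:T} but need not be a multiple of $L$.
\begin{enumerate}
\item[(a)] There is an instance with $L=3$ and $T=4$ in which $\TV(\hat P_0,P^*)>\delta$.
\item[(b)] If $p\le1/2$, then $\TV(\hat P_0,P^*)\le\delta$.
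\end{enumerate}
\end{proposition}

The two parts are proved in Appendices~\ref{app:a} and~\ref{app:b}.

\section{Discussion and Limitations}

The original proof is already elementary. The gain here is that its three lemmas and two cited inequalities give way to one induction with a stronger conclusion. There is no coupled variable to construct and no second reverse chain to analyze. What remains is one computation that evaluates the sampler's formula and one that accounts for the number of steps.

Like the original theorem, ours assumes a perfect classifier and exact sampling from \eqref{eq:weights}. It says nothing about training error, top-$p$ sampling or zero-shot infilling. We have not determined the largest $p$ for which Proposition~\ref{prop:partial}(b) holds.

\appendix

\section{Proof of Proposition~\ref{prop:partial}(a)}\label{app:a}

\begin{proof}
Take $\vocab=\{0,1\}$, $P^*$ uniform on $\{000,111\}$, the schedule $0,1,2,0$, and $\nu(1)=\epsilon>0$. With $q=10^{-6}$ and $\delta=3\cdot10^{-8}$, condition \eqref{eq:T} holds with equality.

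Let $\epsilon\to0$. In the limit the sampler starts at $000$, the noise writes only zeros, and
\begin{gather*}
P_3(000)\to\tfrac{1+p^3}2,\qquad P_3(100)\to\tfrac{qp^2}2,\\
P_2(000)\to\tfrac12,\qquad P_2(001)\to\tfrac{p^2}2,\qquad P_2(100)\to0,\qquad P_2(101)\to\tfrac{qp}2 .
\end{gather*}
Put $b=p^2/(1+p^2)\le p/2$. By \eqref{eq:odds}, $w_3(100)\to qb$, $w_2(001)\to b$ and $w_2(101)\to1$. The sampler does not touch position $2$ after the step $t=2$, so
\[
\bP(\hat X_{0,2}=1)\ \to\ qb+(1-qb)\,b=b+qb(1-b)\le\frac p2+\frac q4=\frac12-\frac q4 .
\]
Under $P^*$, position $2$ equals $1$ with probability $1/2$. Hence $\TV(\hat P_0,P^*)\ge q/5>\delta$ for all sufficiently small $\epsilon>0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:partial}(b)}\label{app:b}

\begin{proof}
We may assume $\delta<1$, and also $L\ge2$, since \eqref{eq:sweeps} is automatic for $L=1$.

\emph{The cost of rounding.} Put $s_j=q^{m_j}$ and $S=\sum_js_j$, and let $\theta$ be the fractional part of $T/L$. Condition \eqref{eq:T} says that $Lq^{T/L}\le\delta$, and Bernoulli's inequality gives $q^{-\theta}\le1+\theta p/q$. Therefore
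\[
1-c\le S=Lq^{T/L}\,q^{-\theta}(1-\theta p)\le\delta\left(1+\theta(1-\theta)\frac{p^2}q\right)\le\frac98\,\delta .
\]
There are at least two $s_j$, and any two are within a factor $1/q\le2$, so $s_j\le2S/3\le3/4$. On $[0,3/4]$, concavity of $\log(1-s)$ gives $1-s\ge4^{-4s/3}$. Thus $c\ge4^{-4S/3}\ge1/8$, and so $(1-c)/(1+c)\le\delta$. It remains to bound the total variation distance by $(1-c)/(1+c)$.

\emph{The reverse domination $\hat P_0\ge cP^*$.} Fix $x$ with $P^*(x)>0$. Let $Y_0=x$, and obtain $Y_{t+1}$ from $Y_t$ by redrawing position $i_t$ from the conditional law $P_{t+1}(\cdot\mid Y_{t,-i_t})$. Then $Y_t$ stays in the support of $P_t$, on which we define $h_t=\hat P_t/P_t$. By the proof of Theorem~\ref{thm:main}, $\hat P_{t+1}$ vanishes off the support of $P_{t+1}$. So \eqref{eq:rec} and \eqref{eq:odds} give
\[
h_t(y)=\frac{\hat P_{t+1}(y_{-i_t})}{P_{t+1}(y_{-i_t})}=\bE[h_{t+1}(Y_{t+1})\mid Y_t=y],
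\qquad\text{whence}\qquad h_0(x)=\bE\,h_T(Y_T).
\]
Let $t$ be the last visit to position $j$. In the forward process, the event that $j$ is overwritten and the last token written there is $a$ is independent of $X_{t+1,-j}$. Hence $P_{t+1}(a\mid y_{-j})\ge(1-s_j)\nu(a)$ in every context of positive probability. Applying this at the $L$ last visits in turn gives $\bP(Y_T=y)\ge c\,\hat P_T(y)$ for all $y$. By the Cauchy--Schwarz inequality,
\[
h_0(x)\ge c\sum_y\frac{\hat P_T(y)^2}{P_T(y)}\ge c .
\]

\emph{Conclusion.} Choose $A$ such that $d=\TV(\hat P_0,P^*)$ equals $\hat P_0(A)-P^*(A)$. The bound $P^*\ge c\hat P_0$ on $A$ gives $cd\le(1-c)P^*(A)$. The bound $\hat P_0\ge cP^*$ on its complement gives $d\le(1-c)(1-P^*(A))$. Adding the two yields $d\le(1-c)/(1+c)\le\delta$.
\end{proof}

\end{document}
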